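# Lower confidence bounds for two-stage stochastic programs from studentized and pooled cuts

Claude

*Autonomous unpublished manuscript*

**Abstract** Glynn and Infanger (Math. Program. 138:15–42, 2013) justified a lower confidence bound for Benders decomposition with $m$ iterations and $n$ fresh scenarios per iteration. Their main theorem keeps $m$ fixed and needs the variance of the cost at an unknown minimizer. We give a bound that is computed by linear programming from the dual solutions of the run alone. Under the same assumptions, it has at least the nominal asymptotic coverage whenever $\log m=o(n)$. We then treat problems with finitely many scenarios, a bounded first-stage region and positive variance at every minimizer, under two tie-breaking conventions. If $m\to\infty$ and $\log m=o(n^{1/3})$, the new bound falls short of the optimal value by $O_p((mn)^{-1/2})$. The error of the earlier bound on the same run is of order $(n\log m)^{-1/2}$, even with the true variance. Finally, consider general distributions with a bounded region, square-integrable subgradients and a unique minimizer of positive variance. A different choice of trial points then attains the best asymptotic constant with $1+o(1)$ subproblem solves per scenario.

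**Mathematics Subject Classification** 90C15 · 90C05 · 62G15

## 1 Introduction

We wish to bound from below the optimal value $z^*$ of the two-stage stochastic linear program

$$\min_{x\in H}\ z(x)\equiv EF(x;\Lambda),\qquad H=\{x\in\mathbb R^d: Ax=b,\ x\ge0\},\tag{1}$$

in which the scenario $\Lambda=(q,T,W,h)$ is random and

$$F(x;\Lambda)=cx+\min\{qy: Wy=h+Tx,\ y\ge0\}.$$

Put $\sigma^2(x)=\operatorname{var}F(x;\Lambda)$, let $\Phi$ be the standard normal distribution function, and fix $\alpha\in(0,1/2)$.

The decomposition algorithm of Dantzig and Glynn [7] and Infanger [15] estimates each Benders cut from $n$ fresh scenarios. Sampled cuts can lie above the objective, so the value $v_m$ of the $m$-th master problem can exceed $z^*$. Dantzig and Infanger [8] proposed a correction. Glynn and Infanger [11, Theorem 1] proved that

$$L^{GI}=v_m-\eta\,\sigma(x^*)/\sqrt n,\qquad \Phi(\eta)^m=1-\alpha,\tag{2}$$

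satisfies $\liminf_nP(L^{GI}\le z^*)\ge1-\alpha$ for fixed $m$ and any minimizer $x^*$ of finite variance.

The bound (2) cannot be evaluated, because $\sigma(x^*)$ is unknown. The remedies in [11] either assume that the iterates approach $x^*$, or bound the variance over all of $H$ by random search or nonconvex optimization. Growing $m$ is covered there when $m=o(n^{1/2})$, the costs are locally bounded and the iterates converge. Moreover, (2) treats each cut separately, so it gains little from the total sample size $mn$.

This paper constructs a bound $L$ that contains no unknown quantity and has the following properties.

1. *Coverage.* Under the assumptions of [11, Theorem 1], $L$ has asymptotic coverage at least $1-\alpha$ whenever $\log m=o(n)$. The trial points and the retained cuts may depend on the data in any way (Theorem 1). In this range the coverage of (2) can tend to zero.
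2. *Accuracy for the same algorithm.* Suppose that there are finitely many scenarios, $H$ is bounded, $\sigma>0$ on the optimal set, and ties are broken as in A3 below. If $m\to\infty$ and $\log m=o(n^{1/3})$, the error improves from order $(n\log m)^{-1/2}$ to $O_p((mn)^{-1/2})$ (Theorem 2). No further subproblem is solved, and the minimizer need not be unique.
3. *Optimality for other trial points.* Suppose that $H$ is bounded, the subgradients are square integrable, and the minimizer is unique with positive variance. With suitable trial points and $N+o(N)$ subproblem solves, $L$ is asymptotically as accurate as any locally valid bound based on $N$ scenarios (Theorem 3).

Several bounds with estimated variance are available for sample-average approximation (SAA); see Mak et al. [19], Bayraksan and Morton [1], Duchi et al. [9] and Lam and Qian [17]. They require the solution of SAA problems, which ordinarily visits every scenario many times. Under regularity conditions, Chen et al. [5] reproduce the first-order behavior of an SAA solution with logarithmically many passes. Higle and Sen [13] share dual solutions among scenarios, which needs a common dual feasible region. Lan et al. [18] obtain $N^{-1/2}$ bounds by averaging cuts along a stochastic approximation run, and Guigues et al. [12] obtain such bounds for SAA. These last two results hold in finite samples, whereas our theorems are asymptotic, but they need exponential moment bounds with known constants.

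We borrow several ideas. Inverting studentized inequalities is standard in econometrics; see Chernozhukov et al. [6] and, for values of estimated linear programs, Budanova and Mbakop [3]. The statistic behind Lemma 1 is a sample version of the monotone Sharpe ratio, and the truncated quadratic in its proof comes from that literature (Zhitlukhin [22], Černý [4]). Part (b) of the lemma is in the spirit of Shao's self-normalized moderate deviations [20]. Thresholds that depend on block length follow Dümbgen and Spokoiny [10]. To our knowledge, the bound $L$ and the analysis of the algorithm in Theorem 2 are new.

Section 2 defines $L$ and proves its coverage. Section 3 establishes the improved rate. Section 4 compares $L$ with (2) for fixed $m$, Section 5 attains the best constant, and Section 6 collects extensions. We report no numerical experiments.

## 2 Confidence bounds from sampled cuts: unknown variance

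The hypotheses of [11, Theorem 1] are in force throughout.

**A1.** For every $x\in H$, the second-stage program and its dual $\max\{\pi(h+Tx):\pi W\le q\}$ are almost surely feasible.

**A2.** Problem (1) has a minimizer $x^*$ with $\sigma^2(x^*)<\infty$.

Let $\pi^*(x;\Lambda)$ be a measurable choice of dual maximizer, and let $\Lambda_1,\Lambda_2,\dots$ be independent copies of $\Lambda$. A *cut on* a finite index set $J$ is a list of affine functions

$$f^j(x)=cx+\pi_j(h_j+T_jx),\qquad \pi_jW_j\le q_j,\qquad j\in J.$$

It is *the cut at $x'$* if $\pi_j=\pi^*(x';\Lambda_j)$ for all $j$. Weak duality gives

$$f^j(x)\le F(x;\Lambda_j),\qquad x\in H.\tag{3}$$

Write $f(x)$ and $s^2(x)$ for the sample mean and variance of the numbers $f^j(x)$, and $\Sigma$ for the sample covariance matrix of their gradients. The divisor is always $|J|$.

**Algorithm 1** ([7, 15]) Choose $X_0\in H$. For $i=1,\dots,m$:

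1. Form the cut $f_i$ at $X_{i-1}$ on the $i$-th *batch* $\{(i-1)n+1,\dots,in\}$.
2. Compute $v_i=\min_{x\in H}\max_{k\le i}f_k(x)$ and a minimizer $X_i$.

As in [11], the master problems are taken to have minimizers.

A *design* is a deterministic finite family $\mathcal J$ of index sets, with thresholds $\eta_J>0$. Its *level* is the probability that $\sum_{j\in J}Z_j>\eta_J\sqrt{|J|}$ for some $J\in\mathcal J$, where the $Z_j$ are independent standard normal variables.

Take any nonempty finite collection of cuts $(f_k,s_k,\Sigma_k)$ on sets $J_k\in\mathcal J$, and any reference point $\hat x\in H$. For Algorithm 1 we use $\hat x=X_m$. Put $r_k=\eta_{J_k}/\sqrt{|J_k|}$ and

$$\bar s_k(x)=s_k(\hat x)+\sqrt d\,\big\|\Sigma_k^{1/2}(x-\hat x)\big\|_\infty.\tag{4}$$

The triangle inequality gives $s_k(x)\le s_k(\hat x)+|\Sigma_k^{1/2}(x-\hat x)|\le\bar s_k(x)$, where $|\cdot|$ is the Euclidean norm. Our bound is

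$$L=\min_k\ \inf\big\{\theta:\ x\in H,\ \ \theta\le f_k(x),\ \ \theta\ge f_l(x)-r_l\,\bar s_k(x)\text{ for all }l\big\}.\tag{5}$$

Thus a cut that reaches the candidate value $\theta$ at $x$ supplies the standard deviation by which all cuts are lowered there.

The function $\bar s_k$ is a maximum of $2d$ affine functions. A pair $(x,\theta)$ is feasible in (5) exactly when it is feasible with $\bar s_k$ replaced by one of them. So $L$ is found by solving $2d$ linear programs per cut, each a master problem with one extra constraint. It is finite if $H$ is bounded. Let $M=\max_kf_k$. Taking $\theta=M(x)$ and a cut attaining this maximum shows that $L\le M(x)$ for all $x\in H$.

The multipliers $\pi_j$ depend on the data, and nothing has been assumed about their moments. The following lemma deals with this by treating all minorants of a sample at once. For $y\in\mathbb R^N$, let $\bar y$ and $s(y)$ be its mean and standard deviation.

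**Lemma 1** *Let $U_1,\dots,U_N$ be iid with mean $0$ and variance $1$. Suppose that $E[U_1^2;|U_1|>K]\le\omega(K)$, where $\omega(K)\downarrow0$ as $K\to\infty$. Write $y\le U$ if $y_j\le U_j$ for all $j$. For each $\epsilon\in(0,1)$ there is $\gamma>0$, depending only on $\epsilon$ and $\omega$, such that:*

*(a) with probability at least $1-e^{-\gamma N}$, every $y\le U$ with $\bar y\ge0$ has $s(y)\ge1-\epsilon$;*

*(b) for $0<t\le\sqrt{\gamma N}$,*

$$P\big(\sqrt N\,\bar y>t\,s(y)\text{ for some }y\le U\big)\le3e^{-(1-\epsilon)t^2/2}.$$

*Proof* (a) Choose $K$ with $5\omega(K)\le\epsilon/2$. If $y\le U$ and $\bar y\ge0$, then $y_j-\bar y\le U_j$. Hence

$$s^2(y)+K^2=\frac1N\sum_j\big(K-(y_j-\bar y)\big)^2\ge\frac1N\sum_j(K-U_j)^2I(|U_j|\le K).$$

The last summands lie in $[0,4K^2]$. Since $(K-U_j)^2\le4U_j^2$ when $|U_j|>K$, their mean is at least $K^2+1-\epsilon/2$. By Hoeffding's inequality, their average is at least $K^2+1-\epsilon$ outside an event of probability at most $\exp(-N\epsilon^2/(32K^4))$. In that case $s(y)\ge\sqrt{1-\epsilon}\ge1-\epsilon$.

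(b) Put $\delta=\epsilon/7$, $K=\delta\sqrt N/t$ and $\nu=\#\{j:U_j>K\}$. We exclude three events.

First, the variables $U_jI(U_j\le K)$ are at most $K$, have nonpositive mean and have second moment at most $1$. The one-sided Bernstein inequality [2, Chap. 2] gives

$$P\Big(\sum_jU_jI(U_j\le K)>(1-3\delta)t\sqrt N\Big)\le\exp\Big(-\frac{(1-3\delta)^2t^2}{2(1+\delta)}\Big)\le e^{-(1-\epsilon)t^2/2}.$$

Second, $E\nu\le t^2\omega(K)/\delta^2$, so Chernoff's bound gives $P(\nu\ge\delta^2t^2)\le(e\,\omega(K)/\delta^4)^{\delta^2t^2}$. As $K\ge\delta/\sqrt\gamma$, this is at most $e^{-t^2/2}$ for small $\gamma$.

Third, for small $\gamma\le1$, the conclusion of (a) with $\delta$ in place of $\epsilon$ fails with probability at most $e^{-t^2/2}$.

Outside these events, let $y\le U$ and $\bar y>0$. By the Cauchy–Schwarz inequality,

$$N\bar y\le\sum_{U_j\le K}U_j+\sum_{U_j>K}(y_j-\bar y)+\nu\bar y\le(1-3\delta)t\sqrt N+\delta t\sqrt N\,s(y)+\delta^2N\bar y.$$

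Since $s(y)\ge1-\delta$, we have $1-3\delta\le(1-2\delta)s(y)$. Therefore $(1-\delta^2)\sqrt N\bar y\le(1-\delta)t\,s(y)$, and so $\sqrt N\bar y\le t\,s(y)$. □

**Theorem 1** *Assume A1 and A2. Consider designs $\mathcal J_n$ with levels $\alpha_n$, whose thresholds are bounded away from zero and satisfy, for some $\kappa\in(0,1/2)$,*

$$\max_{J\in\mathcal J_n}\frac{\eta_J^2}{|J|}\to0,\qquad C\equiv\sup_n\sum_{J\in\mathcal J_n}e^{-\kappa\eta_J^2}<\infty.\tag{6}$$

*There is an event of probability at least $1-\alpha_n-o(1)$ on which $L\le z^*$ simultaneously for all collections of cuts on sets in $\mathcal J_n$ and all reference points.*

*The problem, including its dimension, may also depend on $n$, provided that the variables $(F(x^*;\Lambda)-z^*)^2/\sigma^2(x^*)$ are uniformly integrable.*

*Proof* Suppose first that every cut in the collection satisfies

$$f_l(x^*)-r_ls_l(x^*)\le z^*.\tag{7}$$

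If $M(x^*)\le z^*$, then $L\le z^*$. Otherwise, among the cuts with $f_k(x^*)\ge z^*$, choose one with the largest $s_k(x^*)$. Then $(x^*,z^*)$ is feasible in (5) for this $k$. Indeed, the constraint for $l$ is trivial if $f_l(x^*)<z^*$, and otherwise it follows from (7) and $s_l(x^*)\le\bar s_k(x^*)$. So again $L\le z^*$.

It remains to bound the probability that (7) can fail. By (3) it cannot fail if $\sigma(x^*)=0$. Otherwise put $U_j=(F(x^*;\Lambda_j)-z^*)/\sigma(x^*)$. Let $B_J$ be the event that some $y\le(U_j)_{j\in J}$ has $\sqrt{|J|}\,\bar y>\eta_Js(y)$. By (3), a violation of (7) by any cut on $J$ implies $B_J$. Uniform integrability provides one function $\omega$ for all $n$.

Fix $\kappa'\in(\kappa,1/2)$ and $t>0$. For large $n$, Lemma 1(b) and (6) give

$$\sum_{J:\,\eta_J>t}P(B_J)\le3\sum_{J:\,\eta_J>t}e^{-\kappa'\eta_J^2}\le3Ce^{-(\kappa'-\kappa)t^2}.$$

There are at most $C_t=Ce^{\kappa t^2}$ remaining sets, and their sizes tend to infinity. Put $S_J=|J|^{-1/2}\sum_{j\in J}U_j$ and fix $\epsilon\in(0,1)$. By Lemma 1(a), outside an event of probability $o(1)$, $B_J$ implies $S_J>(1-\epsilon)\eta_J$ for each of these sets.

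Every subsequence has a further subsequence along which the number of these sets is constant, and their thresholds and the correlations of the $S_J$ converge. Apply Lindeberg's theorem to linear combinations. It shows that $(S_J)$ and its counterpart built from the $Z_j$ converge to the same Gaussian vector, whose marginals are standard. Hence

$$P\Big(\bigcup_{J:\,\eta_J\le t}B_J\Big)\le\alpha_n+C_t\,\epsilon t+o(1).$$

Let $n\to\infty$, then $\epsilon\to0$, and then $t\to\infty$. □

Two designs suit Algorithm 1.

*Design I* consists of the $m$ batches, with $m$ fixed and the threshold $\eta$ of (2). Its level is $\alpha$.

*Design II* allows $m=m_n$. For each $\ell\ge0$, split the iterations into consecutive *blocks* of length $2^\ell$, discarding an incomplete last block. Each block contributes the union $J$ of its batches, with

$$\eta_J^2=3\log(m/2^\ell)+2\log(2/\alpha).\tag{8}$$

On $J$ we use the *pooled cut*, which lists the functions $f^j$ already computed in those iterations. There are fewer than $2m$ pooled cuts. Since $1-\Phi(t)\le\frac12e^{-t^2/2}$ for $t\ge0$, the level is at most

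$$\frac\alpha4\sum_{\ell:\,2^\ell\le m}(m/2^\ell)^{-1/2}<\alpha.$$

Condition (6) holds with $\kappa=2/5$ when $\log m=o(n)$. So $\liminf_nP(L\le z^*)\ge1-\alpha$ throughout that range.

Two examples show that (2) does not have these properties.

*Example 1* Substituting $\sigma(X_m)$ for $\sigma(x^*)$ in (2) is invalid. Let $H=[0,1]$ and $F(x;\Lambda)=\max\{(2-x)\xi,\ 8x-4\}$, where $\xi=\pm1$ with equal probabilities. Then $z^*=0$. From $X_0=0$ the first cut is $(2-x)\bar\xi$. If $\bar\xi>0$, then $X_1=1$, $v_1>0$ and $\sigma(X_1)=0$. The limiting coverage for $m=1$ is therefore at most $1/2$.

*Example 2* Even with $\sigma(x^*)$ known, (2) can fail when $m$ grows. Let $H$ be a single point, let the standardized cost satisfy $P(U>u)\sim\text{const}\cdot u^{-3}$, and take $m=n$. Then $\eta\sim\sqrt{2\log n}$. A batch sum exceeds $\eta\sqrt n$ if exactly one term exceeds $2\eta\sqrt n$ and the others sum to at least $-\eta\sqrt n$. By Chebyshev's inequality this has probability asymptotic to $nP(U>2\eta\sqrt n)$, which is of order $n^{-1/2}\eta^{-3}$. There are $n$ independent batches, so the coverage tends to zero.

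## 3 Confidence bounds from sampled cuts: pooling across iterations

Pooling helps only if the algorithm keeps returning to all the cuts needed to certify $z^*$. We show that Algorithm 1 does so when the scenario distribution is finite, as it is in every test problem of [11].

**A3.** The set $H$ is bounded and $\Lambda$ takes finitely many values. The dual solutions $\pi^*(x;\Lambda)$ are drawn from a finite set. The point $X_i$ is determined by the first $i$ batches, and $X_i=X_{i-1}$ whenever $i\ge2$ and $f_i(X_{i-1})\le v_{i-1}$.

The last two sentences only concern tie-breaking. They hold, for example, if one uses basic dual solutions and the lexicographically smallest master solution.

Let $H^*$ be the optimal set of (1), and let $\sigma_0=\min_{x\in H^*}\sigma(x)$. This is the most favorable value that can be used in (2).

**Theorem 2** *Assume A1–A3 and $\sigma_0>0$. Let $n\to\infty$ and $m=m_n\to\infty$ with $\log m=o(n^{1/3})$. For Algorithm 1, the bound $L$ formed from all pooled cuts of Design II has asymptotic coverage at least $1-\alpha$, and*

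$$(z^*-L)_+=O_p\big((mn)^{-1/2}\big).\tag{9}$$

*The bound (2), with $\sigma(x^*)=\sigma_0$, satisfies $z^*-L^{GI}=O_p((n\log m)^{-1/2})$ and, for every $t>0$,*

$$\liminf_{n\to\infty}P\Big(z^*-L^{GI}\ge\frac{t\,\sigma_0}{\sqrt{2n\log m}}\Big)\ge(1-\alpha)^{\exp(t)}.\tag{10}$$

The idea is that the master value is set by the largest sampling errors. A cut sampled only rarely has not yet produced a large error, so the master solution moves to where that cut is sampled again.

*Proof* Scale the costs so that $\sigma_0=1$, and let $x^*\in H^*$ have $\sigma(x^*)=1$.

*Step 1: Types.* The *type* of $x\in H$ is the map $\Lambda\mapsto\pi^*(x;\Lambda)$. There are finitely many types, say $p$. For a type $a$, put $g_a(x)=cx+E[a(\Lambda)(h+Tx)]$. Then $g_a\le z$ on $H$, with equality at points of type $a$. Hence $z=\max_ag_a$ on $H$. Hoffman's error bound for linear inequalities [14] gives a constant $C_0$ with

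$$\operatorname{dist}(x,H^*)\le C_0(z(x)-z^*),\qquad x\in H.\tag{11}$$

Say that iteration $i$ *calls* the type of $X_{i-1}$. Each batch is independent of the past, which determines the type called. We may therefore generate the run from $pm$ independent batches indexed by $(a,k)$, $k\le m$, using batch $(a,k)$ at the $k$-th call of $a$. Let $g_{a,k}$ be the average of $cx+a(\Lambda)(h+Tx)$ over that batch.

Let $V$ be the finite-dimensional space of mean-zero functions of $\Lambda$, with $\langle\phi,\psi\rangle=E\phi\psi$. Put $\phi_x=F(x;\cdot)-z(x)\in V$. This is Lipschitz in $x$, and $|\phi_x|=\sigma(x)$.

On $H^*$ the convex functions $F(\cdot;\Lambda)$ have constant mean, so each is affine there. Thus $\{\phi_x:x\in H^*\}$ is convex, and its point of least norm is the unit vector $\phi^*=\phi_{x^*}$. Consequently, for each $x\in H^*$,

$$\phi_x=\rho\,\phi^*+\psi\quad\text{with }\rho\ge1\text{ and }\psi\perp\phi^*.\tag{12}$$

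*Step 2: Gaussian approximation.* Define $\beta$ by $1-\Phi(\beta)=1/m$, and put

$$z_\beta=z^*+\beta/\sqrt n,\qquad w=1/(\beta\sqrt n).$$

Then $\beta\sim\sqrt{2\log m}$ and $\beta^3=o(\sqrt n)$. Define $G_{a,k}\in V$ by $\langle G_{a,k},\phi\rangle=n^{-1/2}\sum\phi(\Lambda_j)$, the sum being over batch $(a,k)$.

We use the following theorem of Komlós, Major and Tusnády [16]. The uniform empirical process of $n$ points can be coupled with a Brownian bridge so that, for all $t>0$, their uniform distance exceeds $(c_1\log n+t)/\sqrt n$ with probability at most $c_2e^{-c_3t}$. Here $c_1,c_2,c_3$ are positive absolute constants.

Represent $\Lambda$ as a step function of a uniform variable, and apply this theorem independently to each batch, with $t=2c_3^{-1}\log m$. We obtain independent standard Gaussian vectors $Z_{a,k}$ in $V$ such that, with probability tending to one,

$$\max_{a,k}|G_{a,k}-Z_{a,k}|=O(\log(mn)/\sqrt n)=o(1/\beta),\qquad\max_{a,k}|G_{a,k}|=O(\beta).$$

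We work on this event, where the $O$ and $o$ terms below are uniform in all indices. In particular, $\sup_H|g_{a,k}-g_a|=O(\beta/\sqrt n)=o(1)$.

Write $Z_{a,k}=(\beta+\zeta_{a,k}/\beta)\phi^*+Y_{a,k}$ with $Y_{a,k}\perp\phi^*$. The two components are independent. The normal hazard rate is increasing, and at $\beta$ it lies between $\beta$ and $\beta+1/\beta$. It follows that

$$mP(\zeta_{a,k}\ge-u)\to e^{u}\quad(u\in\mathbb R),\qquad mP(\zeta_{a,k}\ge-u)\le e^{2u}\quad(u\ge0,\ \beta\ge1).\tag{13}$$

By (3),

$$g_{a,k}(x^*)\le z_\beta+w\,(\zeta_{a,k}+o(1)).\tag{14}$$

Let $\mathcal E(\epsilon,u)$ be the following event: for every type $a$ and every $\psi\perp\phi^*$, some $l\le\epsilon m$ has $\zeta_{a,l}\ge-u$ and $\langle Y_{a,l},\psi\rangle\ge|\psi|$. For each $\epsilon\in(0,1)$,

$$\lim_{u\to\infty}\liminf_nP(\mathcal E(\epsilon,u))=1.\tag{15}$$

To see this, fix an orthonormal basis of the orthogonal complement of $\phi^*$, and a pattern of signs. Consider the event that $\zeta_{a,l}\ge-u$ and that the coordinates of $Y_{a,l}$ have these signs and modulus at least $1$. Its probability is asymptotic to $c_4e^u/m$, with $c_4>0$. So it occurs for some $l\le\epsilon m$ with limiting probability $1-\exp(-c_4\epsilon e^u)$. There are finitely many types and patterns, and the sign pattern of $\psi$ gives the required $l$.

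*Step 3: The master value.* Suppose that iteration $i$ is the $k$-th call of $a$, with $k\ge2$, and write $X=X_{i-1}$. Since $X$ has type $a$,

$$g_{a,l}(X)=z(X)+n^{-1/2}\langle G_{a,l},\phi_X\rangle\qquad\text{for all }l\le m.$$

Now $g_{a,1}(X)\le v_{i-1}\le z^*+O(\beta/\sqrt n)$. So by (11), $X$ is within $O(\beta/\sqrt n)$ of a point of $H^*$. Let $\rho,\psi$ be as in (12) for that point. As $\beta^2/n=o(w)$,

$$g_{a,l}(X)=z(X)+\rho\beta/\sqrt n+w\big(\rho\,\zeta_{a,l}+\beta\langle Y_{a,l},\psi\rangle+o(1)\big),\qquad l\le m.\tag{16}$$

We have $v_{i-1}\ge g_{a,l}(X)$ for every $l<k$. Hence, on $\mathcal E(\epsilon,u)$ and for $k>\epsilon m$,

$$\begin{aligned}v_{i-1}&\ge z(X)+\rho\beta/\sqrt n+w\big(-\rho u+\beta|\psi|-o(1)\big)\\&\ge z_\beta+w\big(-u+\beta|\psi|-o(1)\big).\end{aligned}\tag{17}$$

The second line uses $z(X)\ge z^*$, $\rho\ge1$ and $\beta^2\ge u$.

Some type is called at least $m/p$ times, and $v_i$ is nondecreasing in $i$. So (15) and (17), with $\epsilon=1/(2p)$, give $v_m\ge z_\beta-O_p(w)$. In the other direction, (13) and (14) give $\max_{a,k}g_{a,k}(x^*)\le z_\beta+O_p(w)$.

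Fix $\delta>0$. We can thus choose $u_0>0$ so that, with probability at least $1-\delta-o(1)$,

$$z_\beta-u_0w\le v_m\le\max_{a,k}g_{a,k}(x^*)\le z_\beta+u_0w.\tag{18}$$

*Step 4: The frequently called types determine $z^*$.* Call a nonempty set $\mathcal A$ of types *deficient* if $\min_H\max_{a\in\mathcal A}g_a<z^*$. By finiteness there is $\Delta>0$ such that every deficient $\mathcal A$ has a point $x_{\mathcal A}\in H$ with $\max_{a\in\mathcal A}g_a(x_{\mathcal A})\le z^*-\Delta$. Put

$$\tau=(2u_0+1)/\Delta,\qquad u_1=u_0+1+\tau\big(\max_Hz-z^*\big).$$

Choose $\epsilon\in(0,1/p)$ with $p\epsilon e^{u_1}\le\delta$. By (13), with probability at least $1-\delta-o(1)$,

$$\zeta_{a,k}\le-u_1\quad\text{for all }a\text{ and all }k\le\epsilon m.\tag{19}$$

Let $\mathcal A$ be the set of types called more than $\epsilon m$ times. It is nonempty. We claim that, for large $n$, (18) and (19) imply that $\mathcal A$ is not deficient.

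Suppose that it is, and put $x=(1-\tau w)x^*+\tau w\,x_{\mathcal A}\in H$. The cuts are affine and $z_\beta\to z^*$. So for any constant $y$, the inequality $g_{a,k}(x^*)\le z_\beta+w(y+o(1))$ implies

$$g_{a,k}(x)\le z_\beta+w\big(y+\tau(g_a(x_{\mathcal A})-z^*)+o(1)\big).$$

For $a\in\mathcal A$, take $y=u_0$, by (18). For $a\notin\mathcal A$, only cuts with $k\le\epsilon m$ have been generated, and we take $y=-u_1$, by (14) and (19). In both cases the right-hand side is at most $z_\beta-w(u_0+1-o(1))$. The same upper bound then holds for $v_m$, contradicting (18).

*Step 5: Frequent types are called in long runs.* By (15), choose $u>0$ so that $\mathcal E(\epsilon/2,u)$ has probability at least $1-\delta-o(1)$. Suppose that this event and (18) hold. Let iteration $i$ be the $k$-th call of $a$, with $k>\epsilon m/2$. Then (17) and (18) give $\beta|\psi|\le C_1\equiv u+u_0+1$ for large $n$.

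If $X_i\ne X_{i-1}$, then $g_{a,k}(X_{i-1})>v_{i-1}$ by A3. Compare (16) with the first line of (17) and divide by $\rho\ge1$. This gives

$$\zeta_{a,k}+C_1|Y_{a,k}|\ge-u-1.$$

By (13), the expected number of pairs $(a,k)$ satisfying this inequality is at most $pE\exp(2(u+1+C_1|Y_{a,k}|))$, a finite constant. By Markov's inequality there is a constant $Q$ such that, with probability at least $1-\delta$, there are at most $Q$ such pairs.

When $X_i=X_{i-1}$, the next iteration calls the same type. Hence, for $a\in\mathcal A$, the calls numbered $k\in(\epsilon m/2,\epsilon m]$ form at most $Q+1$ runs of consecutive iterations. Every run contains a block of Design II at least a quarter as long as the run. So for large $n$, each $a\in\mathcal A$ is called throughout some block of length at least $\epsilon'm$, where $\epsilon'=\epsilon/(10(Q+1))$.

*Step 6: Conclusion.* By (8), the cuts on these blocks have $r_l=O((mn)^{-1/2})$. The coefficients of $g_{a,k}-g_a$ are iid in $k$, with mean zero and variance $O(1/n)$. Kolmogorov's maximal inequality gives

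$$\max_a\max_{k\le m}\sup_{H}\Big|\sum_{l\le k}(g_{a,l}-g_a)\Big|=O_p\big(\sqrt{m/n}\big).$$

The pooled cut on the block for $a$ averages $g_{a,k}$ over at least $\epsilon'm$ consecutive values of $k$. It is therefore within $O_p((mn)^{-1/2})$ of $g_a$ on $H$. By A3, the functions $\bar s_k$ are bounded on $H$ by a deterministic constant.

Hence there is a constant $C_2$ such that, with probability at least $1-5\delta-o(1)$, every feasible pair in (5) satisfies

$$\theta\ge\max_{a\in\mathcal A}g_a(x)-C_2(mn)^{-1/2}\ge z^*-C_2(mn)^{-1/2}.$$

This proves (9). The coverage statement follows from Theorem 1.

For the threshold in (2), $m(1-\Phi(\eta))\to-\log(1-\alpha)$. So $\beta(\eta-\beta)$ converges, by (13). With (18) this gives $z^*-L^{GI}=O_p(w)$.

Finally, (3) gives $v_m\le z^*+n^{-1/2}\max_{i\le m}\xi_i$, where $\xi_i$ is the standardized sum of $F(x^*;\Lambda_j)$ over the $i$-th batch of Algorithm 1. The $\xi_i$ are iid. Coupling them with normal variables as in Step 2, we find

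$$P(z^*-L^{GI}\ge tw)\ge\Phi\big(\eta-(t+o(1))/\beta\big)^m-o(1)\to(1-\alpha)^{\exp(t)}.$$

Since $w\sim(2n\log m)^{-1/2}$, this proves (10). □

The constant in (9) depends on the problem through the number of types, and the value produced by this proof can be very large. Theorem 2 compares rates. It does not assert that $L\ge L^{GI}$ on every run.

## 4 Recovering the variance $\sigma^2(x^*)$

We return to general distributions and show that, once the cuts locate $x^*$, the scale used in (5) is the right one.

**A4.** The set $H$ has finite diameter $D$, and $|c+\pi^*(x;\Lambda)T|\le\Gamma(\Lambda)$ for all $x\in H$, where $E\Gamma^2<\infty$.

Call a cut *exact* if each $\pi_j$ equals $\pi^*(x_j;\Lambda_j)$ for some $x_j\in H$.

**Lemma 2** *Assume A1, A2 and A4. Let $f$ be an exact cut on one of a bounded number of deterministic sets whose sizes tend to infinity, and let $x,\hat x\in H$. The cut and the points may be random. Then $\bar s(x)=O_p(1)$. If $x$ and $\hat x$ tend to $x^*$ in probability and $f(x)\ge z^*-o_p(1)$, then $\bar s(x)\to\sigma(x^*)$ in probability.*

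*Proof* By (3) and A4, $F(\cdot;\Lambda)$ is $\Gamma$-Lipschitz on $H$. So $\Delta_j=F(x^*;\Lambda_j)-f^j(x^*)$ lies in $[0,2D\Gamma_j]$. Let bars denote averages over the index set, and put $\hat\Gamma=(\overline{\Gamma^2})^{1/2}=O_p(1)$. The triangle inequality and the law of large numbers give

$$|\bar s(x)-\sigma(x^*)|\le\hat\Gamma\big(|\hat x-x^*|+\sqrt d\,|x-\hat x|\big)+\big(\overline{\Delta^2}\big)^{1/2}+o_p(1).$$

This proves the first assertion. Under the further hypotheses,

$$0\le\bar\Delta\le z^*-f(x)+\hat\Gamma|x-x^*|+o_p(1)\le o_p(1).$$

For each $K$ we have $\overline{\Delta^2}\le2DK\bar\Delta+4D^2\,\overline{\Gamma^2I(\Gamma>K)}$. Letting the sample size and then $K$ tend to infinity shows that $\overline{\Delta^2}=o_p(1)$. □

**Proposition 1** *Assume A1, A2 and A4, and use Algorithm 1 with fixed $m$ and Design I. Then $L=L^{GI}+O_p(n^{-1/2})$. Suppose also that $v_m\to z^*$ and, for every $\epsilon>0$,*

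$$\sqrt n\,\big(\inf\{M(x):x\in H,\ |x-x^*|\ge\epsilon\}-v_m\big)\to\infty,$$

*both in probability. Then $L=L^{GI}+o_p(n^{-1/2})$.*

*Proof* Let $k$ and $x$ attain (5). Then

$$L\le v_m\le M(x)\le L+\eta\,\bar s_k(x)/\sqrt n.$$

Lemma 2 gives the first claim and also $M(x)-v_m=O_p(n^{-1/2})$.

Under the further hypotheses, $x$ and $X_m$ therefore tend to $x^*$, and $f_k(x)\ge L=z^*-o_p(1)$. By Lemma 2, $L\ge L^{GI}-o_p(n^{-1/2})$. Conversely, let $l$ be a cut active at $X_m$. The pair $(X_m,\ v_m-\eta\bar s_l(X_m)/\sqrt n)$ is feasible in (5), and Lemma 2 gives the reverse inequality. □

## 5 Attaining the best constant

Theorem 1 permits a different trial point for every scenario. We use a small pilot sample to locate $x^*$, and then average cuts along a stochastic subgradient run, as in [18]. Put $n_0=\lceil N^{1/3}\rceil$ and $\eta=\Phi^{-1}(1-\alpha)$. The design has two sets:

- $J_1=\{1,\dots,N\}$, with threshold $\eta$;
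- $J_0=\{N+1,\dots,N+n_0\}$, with threshold $\log n_0$.

Let $\hat z$ be the average of $F(\cdot;\Lambda_j)$ over $J_0$.

**Algorithm 2**

1. Form the cut on $J_0$ at any point of $H$. At each stage, let $M_0$ be the maximum of the cuts on $J_0$ formed so far, and let $u$ be the least value of $\hat z$ at their trial points. Let $R=\{x\in H:M_0(x)\le u+n_0^{-1/4}\}$.
2. Perform $n_0$ rounds. In each, find a minimizer of $M_0$ over $H$, and $2d$ points that minimize and maximize the coordinates over $R$. Form the cuts on $J_0$ at these $2d+1$ points.
3. Let $D_R$ be the length of the diagonal of the smallest coordinate box containing the final $R$. Choose $\hat x=X_1\in R$. For $j=1,\dots,N$, form $f^j$ from $\pi^*(X_j;\Lambda_j)$, and let $X_{j+1}$ be the projection of $X_j-D_RN^{-1/2}\nabla f^j$ onto $R$.
4. Return $L$, computed from the cuts on $J_0$ and the cut $f=(f^j)_{j\in J_1}$.

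For fixed $d$, the algorithm solves $N+O(N^{2/3})$ subproblems.

Let $P$ be the scenario law. For a bounded function $\psi$ of mean zero, let $dP_N=(1+\psi/\sqrt N)\,dP$, and let $z_N^*$ be the optimal value under $P_N$. Call a sequence of statistics $L_N'$ *locally valid* if $\limsup_NP_N(L_N'>z_N^*)\le\alpha$ for every such $\psi$.

**Theorem 3** *Assume A1, A2 and A4. Suppose that $x^*$ is the only minimizer and that $\sigma=\sigma(x^*)>0$. The bound $L$ of Algorithm 2 is locally valid, and for every $t>0$,*

$$\lim_{N\to\infty}P\big(L\ge z^*-t\sigma/\sqrt N\big)=\Phi(t-\eta).\tag{20}$$

*For any locally valid statistic of $N+o(N)$ independent scenarios, the upper limit of the corresponding probability is at most $\Phi(t-\eta)$.*

*Proof* The design satisfies (6), and its level tends to $\alpha$. Under $P_N$ the objective converges uniformly to $z$. Its minimizers therefore converge to $x^*$, and the variances at them converge to $\sigma^2$. All costs are dominated by $|F(x^*;\Lambda)|+D\Gamma$. So the last assertion of Theorem 1 gives local validity.

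We next show that $R$ shrinks to $x^*$. A Lipschitz family with a bounded finite-dimensional parameter and square-integrable Lipschitz constant is a Donsker class [21, Example 19.7]. Hence $\sup_H|\hat z-z|=O_p(n_0^{-1/2})$.

By compactness of $H^{2d+1}$, there are numbers $\delta_N\to0$ such that some two rounds produce corresponding points within $\delta_N$ of each other. Let $\hat\Gamma=O_p(1)$ be the average of $\Gamma_j$ over $J_0$. At the start of the later round, each of its points $x$ and the earlier partner $x'$ satisfy

$$M_0(x)\ge\hat z(x')-\hat\Gamma\delta_N\ge\hat z(x)-2\hat\Gamma\delta_N.$$

For the minimizer of $M_0$ this gives $u\le\min_H\hat z+\hat\Gamma\delta_N$. For the other $2d$ points it then gives $\hat z(x)\le\min_H\hat z+n_0^{-1/4}+3\hat\Gamma\delta_N$. By uniqueness, these points tend to $x^*$ in probability. They determine the box containing $R$, and $R$ only shrinks afterwards. So $\sup_{x\in R}|x-x^*|=o_p(1)$ and $D_R=o_p(1)$.

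Put $\gamma=D_RN^{-1/2}$. For $x\in R$, nonexpansiveness of the projection gives

$$|X_{j+1}-x|^2\le|X_j-x|^2-2\gamma\big(f^j(X_j)-f^j(x)\big)+\gamma^2\Gamma_j^2.$$

Summing over $j$, as in Zinkevich [23], we obtain

$$\min_Rf\ge\frac1N\sum_{j\le N}F(X_j;\Lambda_j)-\frac{D_R}{2\sqrt N}\Big(1+\frac1N\sum_{j\le N}\Gamma_j^2\Big).$$

This also holds trivially if $D_R=0$. Given the pilot sample, the variables $F(X_j;\Lambda_j)-F(x^*;\Lambda_j)-(z(X_j)-z^*)$ are martingale differences. Their variances are at most $E\Gamma^2\cdot\sup_R|x-x^*|^2=o_p(1)$. Since $z(X_j)\ge z^*$, it follows that

$$\min_Rf\ge\bar F-o_p(N^{-1/2}),\qquad\bar F\equiv\frac1N\sum_{j\le N}F(x^*;\Lambda_j).$$

Let $k$ and $x$ attain (5). By (3), $L\le M(x^*)\le z^*+O_p(n_0^{-1/2})$. The constraints of the pilot cuts and Lemma 2 then give $M_0(x)\le z^*+O_p(n_0^{-1/2}\log n_0)$. Since $u\ge z^*-O_p(n_0^{-1/2})$, we have $x\in R$ with probability tending to one. The constraint of the cut $f$ now yields

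$$L\ge\bar F-\eta\,\bar s_k(x)/\sqrt N-o_p(N^{-1/2}).$$

In particular $f_k(x)\ge L\ge z^*-o_p(1)$, so $\bar s_k(x)\to\sigma$ by Lemma 2. By the central limit theorem, the lower limit in (20) is at least $\Phi(t-\eta)$.

It remains to prove the last assertion, which also completes (20). Put $U=(F(x^*;\Lambda)-z^*)/\sigma$ and fix $t'>t$. By approximating $-t'U$, choose a bounded $\psi$ with $E\psi=0$, $E\psi^2=t'^2$ and $E\psi U<-t$. Evaluating the perturbed objective at $x^*$ gives $z_N^*<z^*-t\sigma/\sqrt N$. So for a locally valid $L_N'$, the event $\{L_N'\ge z^*-t\sigma/\sqrt N\}$ has $P_N$-probability at most $\alpha+o(1)$.

The log-likelihood ratio of the sample is asymptotically normal with variance $t'^2$. Its limiting mean is $-t'^2/2$ under $P$ and $t'^2/2$ under $P_N$. By the Neyman–Pearson lemma, the event has $P$-probability at most $\Phi(t'-\eta)+o(1)$. Let $t'\downarrow t$. □

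## 6 Extensions

*Extension 1: Data-dependent stopping*

Fix a horizon $\bar m_n$ with $\log\bar m_n=o(n)$. In place of (8), give the $k$-th block of length $2^\ell$ the threshold defined by

$$\eta_J^2=3\log\big(k(\ell+1)\big)+2\log(4/\alpha).$$

The level is at most $\frac\alpha8(\sum_kk^{-3/2})^2<\alpha$, and (6) holds with $\kappa=2/5$. By Theorem 1, the bounds at all iterations $m\le\bar m_n$ hold simultaneously with probability at least $1-\alpha-o(1)$. Any stopping rule within the horizon is therefore allowed.

For deterministic $m$, under the hypotheses of Theorem 2, the blocks found in Step 5 have $\eta_J^2=O(\log\log m)$. So (9) holds with an extra factor $\sqrt{\log\log m}$.

*Extension 2: Selected cuts and inexact subproblems*

The argument in [11, Extension 4] requires the retained cuts to be specified in advance. Theorem 1 holds for all collections at once, so one may keep the active cuts, or any others chosen from the data. The thresholds must remain those of the full design.

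Only dual feasibility was used, so coverage also survives early termination of the subproblems. The index sets may overlap, which covers common random numbers.

*Extension 3: Finite samples*

Suppose that a function $\omega$ as in Lemma 1 is known for the standardized cost at $x^*$. For instance, a bound $\mu_3$ on its third absolute moment gives $\omega(K)=\mu_3/K$. Let $\gamma$ be the constant of that lemma, and suppose that $\eta_J^2\le\gamma|J|$ for all $J$. Then Lemma 1(b) and the first part of the proof of Theorem 1 give

$$P(L>z^*)\le3\sum_{J\in\mathcal J}e^{-(1-\epsilon)\eta_J^2/2}.$$

This inequality involves no limit and requires no bound on $\sigma(x^*)$.
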